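# Programming Iterative Residual Rescaling: Worst-Case Limits on Choosing the Scaling Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well the scaling factor $q$ of *Iterative Residual Rescaling* (IRR) can be chosen in the worst case, assuming rational $q$ and exact arithmetic. Given a Boolean circuit that rejects the all-ones input, we build a document collection of polynomial length on which IRR converts $q$ into a bit string and evaluates the circuit on it. If the circuit accepts, IRR's similarity error at dimensionality $k$, the number of topics, is at most $\delta$ times that of the unprojected documents, for any fixed $\delta>0$. If it rejects, this ratio is at least $1-\delta$ at every dimensionality. A second construction separates kappa average precision $1-\delta$ from $\delta$.

Consequently, choosing $q$ is NP-hard even within these gaps. A rule that sees only the singular values, as Ando and Lee's (2001) AUTO-SCALE does, can have success probability $2^{-\Omega(k)}$. Training $q$ can require $\Omega(k)$ labelled collections.

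## 1 Introduction

**Background** Latent Semantic Indexing (LSI) projects documents onto the leading left singular vectors of the term-document matrix. Ando (2000) modified it by stretching each residual by the $q$th power of its length before each basis vector is extracted. The resulting algorithm, IRR, can be considerably better than LSI, provided that $q$ is set well.

Ando trained $q$ on held-out data. Ando and Lee (2001) argued that the right value reflects how unevenly documents are spread over topics. Their AUTO-SCALE rule estimates this unevenness from the term-document matrix. The rule did very well in their experiments, but it came without a guarantee. Since only one number has to be chosen, one might expect that a better estimate, or a sufficiently careful search, would always come close to the best $q$.

**Contributions** We show that this expectation is false in the worst case. The set of rational scaling factors for which IRR works can be prescribed by a Boolean circuit. Inside this set, IRR is almost perfect. Outside it, at every dimensionality, IRR gains almost nothing over the vector space model (VSM) in our first construction, and is at best near chance level in our second.

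The collections consist of length-normalized word counts, and they have polynomial size when written out word by word. All their topics are equally dominant. Moreover, the circuit can be rewired without changing the term-term matrix. Thus even the exact topic dominances, together with all singular values and left singular vectors, do not determine a useful $q$.

**Notational conventions** Bold letters are matrices and vectors. A collection has $n$ documents and $k$ topics. The columns of $\mathbf D$ are its word-count vectors, scaled to unit length. We write $\mathbf P_{\mathcal X}$ for the orthogonal projection onto $\mathcal X$. Scaling factors are always nonnegative rationals, and IRR is run in exact arithmetic. A rational $\delta\in(0,1/2)$ and an integer $Y\ge1$ are fixed throughout, and asymptotic notation may depend on them.

## 2 Analyzing the scaling factor

### 2.1 IRR and two measures of quality

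IRR starts with residuals $\mathbf r_i=\mathbf d_i$. At each step it chooses a unit eigenvector for the largest eigenvalue of

$$\sum_i|\mathbf r_i|^{2q}\,\mathbf r_i\mathbf r_i^T \tag{1}$$

and projects this direction out of every residual. Let $\mathcal X(q,\ell)$ be the span of the first $\ell$ chosen vectors, for $1\le\ell\le\operatorname{rank}\mathbf D$. Taking $q=0$ gives LSI, and taking $\ell=\operatorname{rank}\mathbf D$ gives VSM. Our results hold however ties between eigenvectors are broken. AUTO-SCALE sets $q=3.5\,\|\mathbf D^T\mathbf D\|_F^2/n^2$.

We use Ando and Lee's topic model. Each document $d$ has a unit vector of relevance scores $\mathrm{rel}(g,d)$, indexed by topics $g$. The Gram matrix $\mathbf S$ of these vectors holds the true similarities. The *dominance* of topic $g$ is $(\sum_d\mathrm{rel}(g,d)^2)^{1/2}$.

Both of our quality measures are also theirs. The first is the *deviation norm*, which we compare with the input error:

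$$\mathrm{err}(\mathcal X)=\|\mathbf S-\mathbf D^T\mathbf P_{\mathcal X}\mathbf D\|_2,\qquad \epsilon_{vsm}=\|\mathbf S-\mathbf D^T\mathbf D\|_2 .$$

The second is *kappa average precision*, which we apply only to single-topic documents. The precision of an intra-topic pair is the fraction of intra-topic pairs among all pairs whose projected cosine is at least as large as its own. (Equal cosines are thus ranked together; the original definition leaves ties open.) Let $\mathrm{AP}$ be the mean precision of the intra-topic pairs, and let $\mathrm{chance}$ be the fraction of all pairs that are intra-topic. Then

$$\kappa(\mathcal X)=\frac{\mathrm{AP}-\mathrm{chance}}{1-\mathrm{chance}} .$$

### 2.2 Scaling factors as bit strings

We reparametrize $q$ by

$$t=(25/9)^q,\qquad y=\frac1{t-1},$$

with $y=\infty$ when $q=0$. Given $N\ge1$, let $\Pi$ be the product of the first $N$ odd primes, and put

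$$\eta=\frac{\lfloor Y\Pi/2^{N-1}\rfloor}{\Pi},\qquad \theta_m=Y+(m-2^{N-1})\eta\quad(1\le m<2^N).$$

These thresholds are equally spaced in $(0,2Y)$ and become dense there as $N$ grows. Define $\mathrm{code}(q)$ to be the number of thresholds below $y$, written with $N$ bits, most significant first. Each $N$-bit string is the code of a nondegenerate interval of scaling factors.

A *circuit* $\Phi$ of size $T>N$ has wires $a_1,\dots,a_T$. The first $N$ wires are inputs. Each later wire is the NOR of two earlier ones, possibly equal, and $a_T$ is the output. We always require $\Phi(1\cdots1)=0$. Any circuit can be put in this form by adding an input that must be $0$.

### 2.3 Prescribing the successful scaling factors

We now state our main results. The collections are described in Section 3, and all proofs are in the appendix.

**Theorem 2.1** *Given a circuit $\Phi$ of size $T$, one can write out in polynomial time a collection of multi-topic documents, with $k\le80T/\delta$ equally dominant topics and $\epsilon_{vsm}>0$, such that the following hold for every rational $q\ge0$.*

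*(a) If $\Phi(\mathrm{code}(q))=1$, then $\mathrm{err}(\mathcal X(q,k))\le\delta\,\epsilon_{vsm}$, and the cosines in $\mathcal X(q,k)$ equal the true similarities exactly.*

*(b) If $\Phi(\mathrm{code}(q))=0$, then $\mathrm{err}(\mathcal X(q,\ell))\ge(1-\delta)\,\epsilon_{vsm}$ for every $\ell$.*

*(c) If $\Phi$ is unsatisfiable, the bound in (b) holds even when IRR may use a different rational scaling factor at each step.*

*The numbers $n$ and $k$, the dominances, and $\mathbf D\mathbf D^T$ depend on $\Phi$ only through $N$ and $T$.*

The gap is essentially as wide as possible, since error $\epsilon_{vsm}$ is always available by keeping every dimension. A large deviation norm need not spoil the ranking of document pairs, however, so we treat rankings separately.

**Theorem 2.2** *Given a circuit $\Phi$ of size $T$, one can write out in polynomial time a collection of single-topic documents, with $k\le80T/\delta$ topics of equal size, such that the following hold for every rational $q\ge0$.*

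*(a) If $\Phi(\mathrm{code}(q))=1$, then $\kappa(\mathcal X(q,k))\ge1-\delta$.*

*(b) If $\Phi(\mathrm{code}(q))=0$, then $\kappa(\mathcal X(q,\ell))\le\delta$ for every $\ell$.*

*Part (c) and the last sentence of Theorem 2.1 hold here as well.*

For example, let $\Phi$ negate its last input. Then $k=O(N)$, and as $q$ increases, IRR alternates between near-perfect precision and precision at best near chance across $2^N$ consecutive intervals. Both LSI and VSM fall under (b), so rescaling really is useful on these collections.

### 2.4 Consequences for parameter selection

Fix either quality measure. Call $(q,\ell)$ *good* if its subspace meets the numerical bound in part (a) of the corresponding theorem, and *bad* if it meets the bound in part (b).

**Corollary 2.3** *It is NP-hard to distinguish collections having a good pair $(q,k)$ from collections on which every pair is bad. This holds with word counts given in unary and with the relevance scores supplied. Under the exponential time hypothesis, the distinction cannot be made in time $2^{o(k)}$ times a polynomial in the input length. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule returns a pair that is not bad whenever a good pair exists.*

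For rules resembling AUTO-SCALE, no complexity assumption is needed.

**Corollary 2.4** *For every $N$ there are $2^N$ collections with $k=O(N)$ topics and the same $n$, dominances and $\mathbf D\mathbf D^T$, such that each has a good pair, but every pair is bad on all except at most one of them.*

Suppose a rule sees only these statistics and proposes $G$ candidate pairs, possibly at random. By averaging, there is a collection on which all its candidates are bad with probability at least $1-G2^{-N}$. AUTO-SCALE is such a rule, because $\|\mathbf D^T\mathbf D\|_F=\|\mathbf D\mathbf D^T\|_F$.

Finally, we consider training on held-out data.

**Corollary 2.5** *Suppose a procedure receives $G$ independent labelled collections from an unknown distribution and returns a rational $q$. For every $N$, there is a distribution over collections with $k=O(N)$ topics such that one pair is good on its entire support, but on a fresh collection the returned $q$ is bad for every $\ell$ with probability at least $\frac12(1-G/N)$.*

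### 2.5 Related work: the complexity of parameter selection

We know of no earlier lower bound for selecting IRR's scaling factor. Ando and Lee (2001) showed experimentally that a very large fixed $q$ can hurt. Our results do not conflict with their experiments. Nor do they conflict with their bound for LSI, which is informative when the input error is small compared with the squared dominances; we do not work in that regime.

Gupta and Roughgarden (2016) formulated parameter selection as a learning problem. They proved logarithmic pseudo-dimension for one-parameter greedy heuristics in which each object passes through polynomially many states and scores cross polynomially often. Balcan et al. (2017) found linkage-based clustering families with linear pseudo-dimension. Corollary 2.5 is a result of the latter kind, and its last step is the standard shattering argument.

Exponentially long solution paths are known for support vector machines (Gärtner et al., 2012) and the Lasso (Mairal and Yu, 2012). The work closest to Corollary 2.3 is that of Sharma (2026) on the computational complexity of algorithm configuration. It treats scalar Lasso tuning using a version of the Mairal–Yu path with coefficients of polynomial bit length. Encoding a search problem in one real parameter is therefore not our idea. Those constructions concern other algorithms, though. For IRR we obtain an essentially maximal gap from data of polynomial *magnitude*, with second-order statistics held fixed, and the hardness survives tuning $\ell$ and retuning $q$ at each step.

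Several ingredients have precedents. Circuit simulation by a greedy choice rule underlies the P-completeness of the lexicographically first maximal independent set (Cook, 1985) and of pivoted Gaussian elimination (Vavasis, 1989); see Leoncini et al. (1999) for QR factorization. We extract bits by successive approximation, as analog-to-digital converters do. Wojtczak (2018) used sums of fractions with small prime denominators to prove strong NP-hardness.

## 3 The construction: collections that compute

The construction has three layers. Symmetry forces IRR to choose its basis vectors from a fixed list. *Control documents* dictate the order of these choices. *Bulk documents* make the quality of the representation depend on whether one particular direction is chosen early or last.

### 3.1 Symmetric collections

Let $M$ be the least power of two for which $k=2M^2\ge20T/\delta$. Then $128\le k\le80T/\delta$. Index the topics by the group $\Gamma=\mathbb Z_2^{\log_2k}$. The vocabulary has one word for each $g\in\Gamma$, followed by two filler words.

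The set $V$ of *nodes* consists of the $k-1$ nontrivial characters $\chi:\Gamma\to\{\pm1\}$ and one more symbol $z$. Define

$$\mathbf c_0=(1,\dots,1;\,M,M),\qquad \mathbf c_\chi=(\chi;\,0,0),\qquad \mathbf c_z=(0,\dots,0;\,M,-M).$$

These vectors are orthogonal, with squared lengths $2k$, $k$ and $k$. Call their normalizations $\mathbf e_0,\mathbf e_\chi,\mathbf e_z$. The desirable subspace $\mathcal X^*$ is the span of $\mathbf e_0$ and all the $\mathbf e_\chi$.

A *template* is a list of nonnegative integers $x=(x_0;(x_v)_{v\in V})$. It contributes $2k$ documents, one for each $(g,\sigma)\in\Gamma\times\{\pm1\}$, with count vectors

$$x_0\mathbf c_0+\sum_\chi\chi(g)\,x_\chi\mathbf c_\chi+\sigma x_z\mathbf c_z. \tag{2}$$

Control templates will have $x_0\ge\sum_vx_v>0$. Bulk templates will have every $x_\chi=1$ and $x_0\ge x_z\ge1$. In both cases (2) has nonnegative integer entries, and $2x_0^2>x_v^2$ for every $v$. Put

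$$p_x(v)=\frac{x_v^2}{2x_0^2+\sum_{u\in V}x_u^2}.$$

**Lemma 3.1** *On a collection made of such templates, IRR first chooses $\pm\mathbf e_0$. Suppose its subsequent choices have been $\pm\mathbf e_u$ for $u\in U$. If a single node $v\notin U$ maximizes the score*

$$s(v\mid U)=\sum_xp_x(v)\Big(\sum_{u\in V\setminus U}p_x(u)\Big)^q,$$

*and this score is positive, then IRR next chooses $\pm\mathbf e_v$.*

Choosing a node therefore lowers the scores of nodes that share a template with it, by an amount that depends on $q$.

### 3.2 Control documents

Take $2T$ nontrivial characters from a subgroup of order at most $4T$, and name them $(j,b)$ for $1\le j\le T$ and $b\in\{0,1\}$. These are the *stage nodes*. Choosing $(j,b)$ will mean that wire $j$ has value $b$. The other $k-1-2T$ character nodes are *spares*, numbered from $1$, and the first four spares are *sinks*.

We use three building blocks, in which unlisted coordinates are zero:

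- $\mathrm{short}(v)$ is the template $x_0=73$, $x_v=18$.
- $\mathrm{long}(v)$ is the template $x_0=71$, $x_v=30$.
- A *$p$-link from $u$ to $v$* is 225 copies of the template with $x_0=71p$, $x_u=24p$, $x_v=18$, and $18n_1,\dots,18n_4$ on the sinks. Here $p\ge1$ is an integer and $n_1^2+\dots+n_4^2=p^2-1$, as Lagrange's four-square theorem permits. Neither $u$ nor $v$ will be a spare.

Links are valid control templates, because $24p+18\sqrt5\,p<71p$.

A *connection $u\to v$ of weight $c$* is a multiset of links from $u$ to $v$ with $\sum p^{-2}=c$. For integer $c$ we use $c$ 1-links. For other $c\in\Pi^{-1}\mathbb Z$ with $c\ge N$, the Chinese remainder theorem gives

$$c=r_0+\sum_{p\mid\Pi,\ p\text{ prime}}\frac{r_p}p,\qquad 0\le r_p<p,\quad r_0\ge0,$$

with all $r$'s integers. We use $r_0$ 1-links and, for each prime, $r_pp$ $p$-links. This is how short documents express exponentially precise weights.

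Let $h=N+Y$. The *logic connections* are the following.

1. For $i<j\le N$ and $b\in\{0,1\}$, connect $(i,b)\to(j,0)$ with weight $h-(2b-1)2^{N-1-i}\eta$. This weight lies between $N$ and $2h$.
2. For each gate $a_j=\mathrm{NOR}(a_i,a_{i'})$, connect $(i,1)\to(j,1)$ and $(i',1)\to(j,1)$, each with weight 2.

Let $E$ be the number of links used so far, and set

$$R=E+6Y,\qquad\Lambda=3R,\qquad Q=(T+2)\Lambda+6YE,\qquad W=3Q.$$

We add two further kinds of connection.

3. For each $j$, connect $(j,0)\to(j,1)$ and $(j,1)\to(j,0)$, each with weight $jW$.
4. Connect $(T,1)\to z$ with weight $(3T+k)W$.

Connections of type 3 make the winner of each stage suppress the loser. The connection of type 4 postpones $z$ when the circuit accepts.

Next, give each node two integers:

| node $v$ | $A_v$ | $B_v$ |
|---|---|---|
| $(j,0)$, $j\le N$ | $-j\Lambda+Y+(j-1)h$ | $0$ |
| $(j,1)$, $j\le N$ | $-j\Lambda$ | $1$ |
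| $(j,b)$, $j>N$ | $-j\Lambda+b$ | $0$ |
| $z$ | $-(T+1)\Lambda$ | $2$ |
| $i$th spare | $-(3T+i)W$ | $-E$ |

For $j\le N$, the logic weight entering $(j,0)$ is the integer $2(j-1)h$, which is at most $E$. In particular, every $A_v$ is negative.

Let $c_{uv}$ be the total weight from $u$ to $v$, and put

$$\omega_v=\sum_uc_{uv}+\tfrac{16}9\,\#\{\text{links leaving }v\}\ \in\tfrac19\mathbb Z .$$

Let $K$ be three times the total number of links. For each $v$, add

$$81(K+A_v-\omega_v)\text{ copies of }\mathrm{long}(v)\quad\text{and}\quad225(K+B_v-A_v)\text{ copies of }\mathrm{short}(v).$$

These are nonnegative integers, since $|A_v|\le K/3$, $\omega_v\le2K/3$ and $E\le K$. This completes the control documents, whose number we denote by $n_c$. All multiplicities and word counts are polynomial in $T$ and computable in polynomial time.

### 3.3 Bulk documents

Put $L=10982$. Call a nonempty multiset of bulk templates *flat* if every $x_z=1$, and *faint* if $\sum_x\sum_{v\in V}p_x(v)\le324/L$. Neither kind disturbs the computation.

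**Theorem 3.2** *Combine the control documents with a flat or faint bulk, and run IRR with rational scaling factors.*

*(a) If $q$ is constant and $\Phi(\mathrm{code}(q))=1$, then $\mathcal X(q,k)=\mathcal X^*$.*

*(b) If $q$ is constant and $\Phi(\mathrm{code}(q))=0$, then IRR chooses $\mathbf e_0$, then zero or more stage nodes, and then $z$. The same holds for varying $q$ if $\Phi$ is unsatisfiable.*

*(c) Both $n_c$ and the sum of $\mathbf d\mathbf d^T$ over control documents depend on $\Phi$ only through $N$ and $T$.*

For Theorem 2.1 we use a flat bulk. Up to scale, each of its documents consists of $M$ occurrences of one topic word and one occurrence of a filler word. For Theorem 2.2 we use a faint bulk in which differences in filler usage outweigh differences in topic.

## 4 Conclusion

We have shown that the rational scaling factors on which IRR succeeds can be prescribed by a circuit, on polynomial-length collections with equally dominant topics. Three worst-case limits follow: approximate tuning is NP-hard, spectral rules can be no better than guessing among exponentially many intervals, and training can need linearly many collections in the number of topics.

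The difficulty lies in tuning IRR; on our collections, $\mathcal X^*$ itself is easy to write down. Any guarantee that AUTO-SCALE competes with the best $q$ must therefore restrict the input. Two natural candidates, which we leave open, are small input error and random perturbation of the documents. The latter is known to shorten the Lasso path (Li and Singer, 2018).

## A Appendix

Two elementary facts will rule out ties.

**Fact A.1** *For rational $q>0$, the number $y$ equals no $\theta_m$, and $y\ge2$ implies that $t$ is irrational.*

*Proof.* The number $y$ is rational exactly when $t=(5/3)^{2q}$ is. In that case $e=2q$ is an integer, and $y=3^e/(5^e-3^e)\le3/2$. This fraction has an odd numerator and an even denominator, whereas $\theta_m\in\Pi^{-1}\mathbb Z$ with $\Pi$ odd. ∎

Call a positive real number a *radical* if some positive integer power of it is rational.

**Fact A.2** *An irrational radical cannot equal a positive rational plus a nonnegative rational combination of radicals.*

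*Proof.* Let $\beta$ be a radical, and let $d\ge1$ be least with $\beta^d$ rational. Then $X^d-\beta^d$ is irreducible over $\mathbb Q$, since a monic factor of degree $d'$ has constant term of modulus $\beta^{d'}$. So an irrational radical has trace zero in every number field containing it. In the supposed equation, one side would have trace zero and the other positive trace. ∎

### A.1 Proof of Lemma 3.1

In the basis $\mathbf e_0,(\mathbf e_v)_{v\in V}$, the documents of a template differ only by the signs $1$, $\chi(g)$ and $\sigma$. Their residuals therefore have equal lengths. These signs are distinct characters of $\Gamma\times\{\pm1\}$, so the off-diagonal entries of (1) cancel within each template.

At the first step all residuals have length 1, and $2x_0^2>x_v^2$ makes the entry for $\mathbf e_0$ strictly largest. Afterwards, (1) equals $2k\sum_{v\notin U}s(v\mid U)\,\mathbf e_v\mathbf e_v^T$. ∎

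### A.2 Proof of Theorem 3.2

Every unchosen node has positive score because of the bulk. We measure scores in units of $225(324/L)^{q+1}$.

**Contributions of the control templates.** We have

$$L=2\cdot73^2+18^2=2\cdot71^2+30^2,\qquad 30^2=24^2+18^2,\qquad t=(900/324)^q.$$

Thus $\mathrm{short}(v)$ contributes $1/225$ to the score of $v$, and $\mathrm{long}(v)$ contributes $t/81$.

The template of a $p$-link from $u$ to $v$ has $2x_0^2+\sum_{w\in V} x_w^2=Lp^2$. Its contributions are as follows.

- While none of its nodes is chosen, the link contributes $t/p^2$ to $v$, $16t/9$ to $u$, and at most $t$ to each sink.
- If only $u$ is chosen, it contributes $1/p^2$ to $v$.
- If $p=1$ and only $v$ is chosen, it contributes $(16/9)^{q+1}$ to $u$.

All contributions are nonnegative, and for fixed $q$ they never increase as $U$ grows.

**Contribution of the bulk.** The bulk contributes the same amount $\beta(U)$ to every unchosen character node, and $\beta(U)+\xi$ to $z$. For a flat bulk, $\xi=0$. For a faint bulk, the unscaled excess is at most $(324/L)^{q+1}$, so $0\le\xi\le1$. In both cases $\xi$ is a nonnegative rational combination of radicals.

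**Steps with $q=0$, and part (c).** When $t=1$, the control score of $v$ is $2K+B_v$, whatever $U$ is. A sink receives an additional amount in $[0,E]$, determined by the connections of type 1. Hence $z$, if still unchosen, has strictly the largest score.

These control scores do not depend on how the gates are wired. Neither do the number of links and $\sum_v\omega_v$, so neither does $n_c$. By the proof of Lemma 3.1, the sum in (c) is diagonal in our basis. Its entries for the nodes are determined by the scores just computed, and its entry for $\mathbf e_0$ by its trace $n_c$. This proves (c).

**Priorities.** For a step with $q>0$, define the *priority* $\pi(v)$ by

$$s(v\mid U)=\beta(U)+K(t+1)+(t-1)\pi(v).$$

Priorities and scores order the nodes in the same way. Assume $z\notin U$. We record four formulas.

If $v$ is a stage node, and $U$ contains no sink and no target of a link leaving $v$, then adding up the contributions gives

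$$\pi(v)=A_v+B_vy-\sum_{u\in U}c_{uv}. \tag{3}$$

In the same way, for every $U$,

$$\pi(z)=-(T+1)\Lambda+(2+\xi)y-(3T+k)W\cdot\mathbf 1[(T,1)\in U]. \tag{4}$$

Since $t/(t-1)=1+y$, the $i$th spare $v$ satisfies

$$-Ey\le\pi(v)+(3T+i)W\le E. \tag{5}$$

Finally, call $v=(i,b)$ a *loser* if $(i,1-b)\in U$ and $v\notin U$. The two connections of type 3 have then lowered its priority by exactly $i\varphi W$, where

$$\varphi=1+\frac{16}9\cdot\frac{t-(16/9)^q}{t-1}\in[1,3).$$

Each logic link initially contributes less than $2t$ to the score of $v$. Therefore

$$-2E(1+y)\le\pi(v)-(A_v+B_vy-i\varphi W)\le0. \tag{6}$$

**One stage.** Suppose that $U=\{(i,a_i):i<j\}$ for some bits $a_i$, with $j\le T$, and that the current step uses any rational $q>0$.

By (5) and (6), spares have priority at most $E-W$ and losers at most $y-W$. Both bounds are below $\pi(z)$, because $W>(T+1)\Lambda+E$.

Formula (3) applies to each node $v$ of each stage $j'\ge j$, and it gives

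$$|\pi(v)-B_vy+j'\Lambda|\le R. \tag{7}$$

For $j'>j$ we have $B_{(j',b)}\le B_{(j,b)}$. As $\Lambda=3R$, it follows that $\pi(j',b)<\pi(j,b)$. So only $(j,0)$, $(j,1)$ and $z$ can have maximum priority.

If $j\le N$, formula (3) gives

$$\pi(j,1)-\pi(j,0)=y-Y-\eta\sum_{i<j}(2a_i-1)2^{N-1-i}=y-\theta_m, \tag{8}$$

where $m$ has the $N$-bit expansion $a_1\cdots a_{j-1}10\cdots0$. This is nonzero by Fact A.1. If $j>N$ and gate $j$ has inputs $i,i'$, then

$$\pi(j,1)-\pi(j,0)=1-2a_i-2a_{i'}. \tag{9}$$

This is nonzero, and it is positive exactly when $\mathrm{NOR}(a_i,a_{i'})=1$.

It remains to compare $z$ with a node $v$ of stage $j$. If $y<2Y$, then (4) and (7) give

$$\pi(z)<-(T+1)\Lambda+R<\pi(v).$$

If $y\ge2Y$, then $z$ may win, but it cannot tie. Indeed, a tie would give

$$\gamma t=\gamma+(2-B_v)+\xi,\qquad\text{where }\gamma=A_v-\sum_{u\in U}c_{uv}-A_z$$

is a positive rational. Here $t$ is an irrational radical by Fact A.1, which contradicts Fact A.2.

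The maximizer is therefore unique, and Lemma 3.1 applies. IRR chooses either $z$ or the node of stage $j$ selected by (8) or (9). If $y<2Y$, it chooses the stage node.

**Rejection.** By induction, either IRR chooses $z$ after only stage nodes, as (b) requires, or it completes all $T$ stages. In the latter case, (9) shows that $a_T=\Phi(a_1\cdots a_N)$. If $q$ is constant, the comparisons (8) perform a binary search, so $a_1\cdots a_N=\mathrm{code}(q)$.

Under either hypothesis of (b), a completed run thus has $a_T=0$. The last term of (4) vanishes, so losers and spares remain below $z$, and $z$ is chosen next. This proves (b).

**Acceptance.** Under the hypothesis of (a), $\mathrm{code}(q)\ne1\cdots1$, and so $y<2Y$. All stages are completed, and $a_T=1$. From then on, as long as $z$ is unchosen, (4)–(6) place each remaining priority within $Q$ of a fixed center:

- $-i\varphi W$ for the loser of stage $i$;
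- $-(3T+i)W$ for the $i$th spare;
- $-(3T+k)W$ for $z$.

These centers are at least $W=3Q$ apart, and that of $z$ is lowest. Every remaining choice is therefore unique, and $z$ comes last. The first $k$ basis vectors span $\mathcal X^*$. ∎

### A.3 Proof of Theorem 2.1

Take $F=k^2n_c$ copies of the flat template with all coordinates equal to 1. Write $\mathbf P^*$ for the projection onto $\mathcal X^*$. The vectors

$$\mathbf u_g=k^{-1/2}\Big(\mathbf e_0+\sum_\chi\chi(g)\mathbf e_\chi\Big),\qquad g\in\Gamma,$$

form an orthonormal basis of $\mathcal X^*$. Define $\mathrm{rel}(g,d)=\mathbf u_g^T\mathbf d/|\mathbf P^*\mathbf d|$. This score is a positive multiple of $(\sqrt2-1)x_0$ plus the count of word $g$ in $d$, so it is positive. By symmetry, every dominance is $\sqrt{n/k}$.

We have $\mathbf S=\widetilde{\mathbf D}^T\widetilde{\mathbf D}$, where $\widetilde{\mathbf D}$ has columns $\mathbf P^*\mathbf d/|\mathbf P^*\mathbf d|$. Thus the cosines in $\mathcal X^*$ are exactly the true similarities.

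Let $\mathbf D_0$ and $\widetilde{\mathbf D}_0$ be $\mathbf D$ and $\widetilde{\mathbf D}$ with their control columns set to zero. Put $\lambda=2kF/(k+2)\ge k^2n_c$. By (2), there are orthonormal vectors $\mathbf f_0,(\mathbf f_v)_{v\in V}$ in $\mathbb R^n$ such that

$$\mathbf D_0=\sqrt\lambda\Big(\sqrt2\,\mathbf e_0\mathbf f_0^T+\sum_{v\in V}\mathbf e_v\mathbf f_v^T\Big),\qquad\widetilde{\mathbf D}_0=\sqrt{\tfrac{k+2}{k+1}}\;\mathbf P^*\mathbf D_0 .$$

Both matrices have norm at most $\sqrt{3\lambda}$. In each case the removed columns form a matrix of norm at most $\sqrt{n_c}\le\sqrt\lambda/k$. Removing them therefore changes each of $\mathbf S$ and $\mathbf D^T\mathbf P_{\mathcal X}\mathbf D$ by at most $2\sqrt3\lambda/k+\lambda/k^2\le4\lambda/k$ in norm. Also,

$$\|\widetilde{\mathbf D}_0^T\widetilde{\mathbf D}_0-\mathbf D_0^T\mathbf P^*\mathbf D_0\|_2=\frac{2\lambda}{k+1}.$$

Hence, for every subspace $\mathcal X$,

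$$\Big|\,\mathrm{err}(\mathcal X)-\|\mathbf D_0^T(\mathbf P^*-\mathbf P_{\mathcal X})\mathbf D_0\|_2\Big|\le10\lambda/k. \tag{10}$$

Taking $\mathcal X$ to be the whole space gives $|\epsilon_{vsm}-\lambda|\le10\lambda/k$. Taking $\mathcal X=\mathcal X^*$ gives

$$\mathrm{err}(\mathcal X^*)\le\frac{10}{k-10}\,\epsilon_{vsm}\le\delta\,\epsilon_{vsm}.$$

With Theorem 3.2(a), this proves (a).

In the situation of Theorem 3.2(b), every subspace $\mathcal X$ produced by IRR either contains $\mathbf e_z$ or is orthogonal to $\mathbf e_v$ for a spare $v$. Testing the matrix in (10) on $\mathbf f_z$ or $\mathbf f_v$, respectively, shows that its norm is at least $\lambda$. Thus

$$\mathrm{err}(\mathcal X)\ge\frac{k-10}{k+10}\,\epsilon_{vsm}\ge(1-\delta)\,\epsilon_{vsm}.$$

This proves (b) and (c). The last assertion follows from Theorem 3.2(c), since the bulk depends only on $k$ and $n_c$. ∎

### A.4 Proof of Theorem 2.2

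Put $F=2n_c$. For each $x_z\in\{k,3k,\dots,(k-1)k\}$, take $F$ copies of the bulk template with $x_0=k^3F$. Each has $\sum_vx_v^2\le k^4$, so

$$\sum_x\sum_vp_x(v)\le\frac{kF}2\cdot\frac{k^4}{2k^6F^2}=\frac1{4kF},$$

and the bulk is faint. Assign document $(g,\sigma)$ of every template, control or bulk, to topic $g$. All topics then have size $kF+n_c/k$.

Call $\sigma x_z$ the *style* of a bulk document. There are $k$ styles, spaced $2k$ apart, and each combination of topic and style has $F$ documents.

Let $I$ be the number of intra-topic pairs, and $Z$ the number of pairs involving a control document. Then

$$\tfrac12k^3F^2\le I\le k^3F^2,\qquad Z\le n_cn\le k^2F^2\le2I/k.$$

Since $\mathrm{chance}\le1/2$, we also have $1-2(1-\mathrm{AP})\le\kappa\le\mathrm{AP}$.

**The subspace $\mathcal X^*$.** Here two bulk documents have cosine 1 exactly when they share a topic. So at least $I-Z$ intra-topic pairs have cosine 1, and at most $Z$ cross-topic pairs do. It follows that $\mathrm{AP}\ge(1-Z/I)^2\ge1-4/k$, and $\kappa\ge1-8/k\ge1-\delta$. With Theorem 3.2(a), this proves (a).

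In the situation of Theorem 3.2(b), each subspace $\mathcal X$ produced by IRR is of one of the following two kinds.

**$\mathcal X$ is spanned by $\mathbf e_0$ and stage nodes.** The stage nodes lie in a character subgroup of order $J\le4T$. The values of this subgroup's characters at $g$ divide the bulk into $J$ equal classes, and projections within a class are parallel. Hence at least $k^4F^2/(4J)$ pairs have cosine 1. Every precision is then at most $4J/k\le16T/k\le\delta$.

**$\mathcal X$ contains $\mathbf e_0$ and $\mathbf e_z$.** Up to a positive scalar, a projected bulk document is $H\mathbf e_0+\mathbf w$, where $H=\sqrt2k^3F$, $\mathbf w\perp\mathbf e_0$ and $|\mathbf w|\le k^2$. The $\mathbf e_z$-coordinate of $\mathbf w$ is the document's style, and the rest of $\mathbf w$ has length at most $\sqrt k$.

Say that two bulk documents have *gap* $i$ if their styles differ by $2ki$. For such a pair,

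$$2ki\le|\mathbf w-\mathbf w'|\le2ki+k\le2k^2.$$

Their angle $\psi$ is acute and satisfies

$$\tan\psi=\frac{\sqrt{H^2|\mathbf w-\mathbf w'|^2+|\mathbf w\wedge\mathbf w'|^2}}{H^2+\mathbf w^T\mathbf w'}.$$

Now $|\mathbf w\wedge\mathbf w'|\le k^2|\mathbf w-\mathbf w'|$ and $k^4/H^2\le1/(2k^2)$. So $H\tan\psi$ is within a factor $1\pm k^{-2}$ of $|\mathbf w-\mathbf w'|$, and it lies in $[2ki-2,\;2ki+k+2]$. These intervals are disjoint for different $i$. A smaller gap therefore always means a strictly larger cosine.

Consider an intra-topic bulk pair with gap $i\ge1$. Let $\nu\ge k$ be the number of ordered pairs of styles with gap less than $i$. At least

$$\tfrac12(\nu k^2F^2-k^2F)\ge\tfrac14\nu k^2F^2$$

document pairs have larger cosine. At most $2k$ ordered pairs of styles have gap exactly $i$. So the number of intra-topic pairs with cosine at least as large is at most

$$\tfrac12(\nu+2k)kF^2+Z\le\tfrac52\nu kF^2.$$

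The pair's precision is thus at most $10/k$.

The remaining intra-topic pairs have gap 0 or involve a control document. There are at most $k^2F^2/2+Z\le3I/k$ of them. Hence $\kappa\le\mathrm{AP}\le13/k\le\delta$.

This proves (b) and (c). The last assertion again follows from Theorem 3.2(c). ∎

### A.5 Proofs of the corollaries

**Corollary 2.3.** Convert a 3-CNF formula with $m$ clauses into a circuit of size $O(m)$, with an extra input that must be 0. Apply Theorem 2.1 or 2.2, obtaining $k=O(m)$. The relevance scores are explicit and can be computed to any polynomial number of bits.

Every string is the code of some rational $q$. So a good pair $(q,k)$ exists if the formula is satisfiable, and all pairs are bad otherwise. This proves NP-hardness. The exponential time hypothesis implies that 3-SAT has no $2^{o(m)}$-time algorithm (Impagliazzo et al., 2001), which gives the second claim.

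If a rule returns a pair that is not bad, then $\mathrm{code}(q)$ satisfies the circuit. Computing $\min(y,2Y)$ to within $\eta/2$ takes polynomial time and leaves at most three candidates for this code. Testing them decides satisfiability. ∎

**Corollary 2.4.** For each $\alpha\in\{0,1\}^N$, take a circuit on $N+1$ inputs that accepts only $0\alpha$. Pad these circuits with unused gates to a common size $O(N)$. The resulting collections share $n$, the dominances and $\mathbf D\mathbf D^T$. Each has a good pair, and any code is accepted by at most one of the circuits. ∎

**Corollary 2.5.** For $1\le i\le N$ and $b\in\{0,1\}$, take a circuit on $N+1$ inputs that tests "$a_1=0$ and $a_{i+1}=b$". Pad these to a common size $O(N)$, and let $\mathcal C_{i,b}$ be the resulting collections.

Draw $\alpha\in\{0,1\}^N$ uniformly, and use the uniform distribution on $\mathcal C_{1,\alpha_1},\dots,\mathcal C_{N,\alpha_N}$. Any pair $(q,k)$ with $\mathrm{code}(q)=0\alpha$ is good on all of them.

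With probability at least $1-G/N$, the index $i$ of a fresh collection did not occur in training. Conditioned on this event, $\alpha_i$ is uniform and independent of the returned $q$, so the fresh circuit rejects $\mathrm{code}(q)$ with probability at least $1/2$. The claimed bound therefore holds on average over $\alpha$, and hence for some $\alpha$. ∎
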